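# Separating Generic Low Rank and Sparse Components in Polynomial Time up to Rank × Degree ≈ p^{3/2}, with Change Point Detection in VAR Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a $p\times p$ transition matrix that is the sum of a component of rank $r$ and a sparse component with at most $d$ nonzero entries in each row and column. For arbitrary sparsity patterns, existing polynomial-time guarantees for separating the two either require $rd\lesssim p$ or contain an error term that does not vanish with the sample size. We show that much more is possible when the low rank component is generic, meaning that its row and column spaces are uniformly random while its singular values are arbitrary. If $r,d\le cp$ and $rd\le cp^{3/2}/\log p$, a polynomial-time algorithm recovers both components, whatever the sparse component is. Under the planted sparse vector conjecture, the exponent $3/2$ cannot be improved, even if the matrix is known exactly. Exhaustive search, in contrast, succeeds for all $r,d\le cp$. We apply the algorithm to stable Gaussian vector autoregressive (VAR) models in which both components change over time. Under a spacing condition, which includes segments of length at least of order $p\log n$ among $n$ observations, we find all change points and estimate both components with no non-vanishing error term.**

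***Index Terms*—Change point detection, identifiability, robust PCA, semidefinite programming, vector autoregression.**

## I. Introduction

Change point analysis asks when the dynamics of a system changed, and what changed. For high dimensional VAR models, the first question has been studied under sparsity [1], [2], under low rank [3], and in the presence of latent factors [4]. The second arises naturally in the model of Bai, Safikhani and Michailidis [5], which builds on [6]. There, each transition matrix is a sum $L+S$. The low rank part $L$ describes system-wide effects and the sparse part $S$ describes a network of direct interactions. Only $S$ changes in [5], which leaves open the identifiability theory needed when both parts change. That case is treated in [7] under entrywise bounds on $L$ and on its singular vectors.

These interpretations require that $L$ and $S$ can be told apart. Let $L$ have rank $r$. Let $S$ have $s$ nonzero entries, with at most $d$ in any row or column; we call $d$ the *degree*. When the support of $S$ is arbitrary, two kinds of guarantee are available.

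The first assumes $\|L\|_\infty\le\alpha_0/p$ [8]. From $N$ observations it gives a squared error of order
$$\frac{rp+s\log p}{N}+\frac{s\alpha_0^2}{p^2}.\tag{1}$$
This is the form of the bounds in [5]–[7]. The second term remains however much data is collected.

The second kind assumes that the projectors onto the row and column spaces of $L$ have diagonal entries at most $\mu r/p$, where $\mu\ge1$. Following [9], convex and non-convex methods are known to recover both components when $\mu rd\lesssim p$ [10]–[13]. This cannot be improved in terms of $\mu$ alone. A block diagonal matrix with $r$ equal all-ones blocks has $\mu=1$, and it is itself of degree $p/r$. To our knowledge, however, no polynomial-time guarantee for arbitrary supports goes beyond $rd\lesssim p$ even for typical low rank matrices. Larger ranges are known when the support is random [14], but networks have hubs, communities and other clustered patterns.

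We determine how far polynomial-time separation extends for typical low rank components. The contributions are as follows.

- We introduce an identifiability condition based on a semidefinite program. It is implied by $\mu rd\le p/400$. For uniformly random subspaces it holds whenever $r,d\le cp$ and $rd\le cp^{3/2}/\log p$ (Theorem 1).
- Under this condition, an alternating algorithm started at zero converges linearly to both components, for every sparse component of degree $d$ (Theorem 2). It needs no bound on the entries or the condition number of $L$. For generic $L$, a constant fraction of every row and column may be corrupted up to rank of order $\sqrt p/\log p$. The earlier condition allows this only for bounded rank.
- Under the planted sparse vector conjecture, no polynomial-time algorithm separates the components when $r=p^\alpha$, $d=p^\beta$ and $\alpha+\beta>3/2$, with $\alpha,\beta<1$ (Theorem 4). The components are still identifiable there, so the obstacle is computational.
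- For stable Gaussian VAR models with well separated changes, we recover all change points and remove the second term in (1) (Theorem 3). We also attribute each sufficiently large change to the component in which it occurred.

Theorem 1 certifies that a random subspace contains no nearly sparse vector. Such certificates are studied in [16]–[18]. The fourth-moment certificate of [16] covers the case $r\lesssim\sqrt p$, and we borrow from that work the idea of rearranging a moment matrix before bounding its norm. Algorithms that find a single planted sparse vector appear in [19], [20]. The threshold of [20] for that problem is the one we reach here for arbitrary sparse components. An earlier hardness result for matrix decomposition [15] uses a low rank component that is itself sparse, whereas ours is generic.

Section II formulates the model and the identifiability condition. Section III presents the procedure and its guarantees, and Section IV gives the lower bound. Proofs are in the Appendix.

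*Notation:* We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral (or Euclidean), Frobenius and largest-entry norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The quantity $\|Z\|_{(k)}$ is the largest Euclidean norm of at most $k$ entries of $Z$. For $1\le d\le s\le dp$, the set $\mathcal S(s,d)$ consists of the $p\times p$ matrices with at most $s$ nonzero entries and degree at most $d$. Positive constants $c,C$ may change from line to line. They are absolute, except in statements about the VAR process, where they may depend on the constants in H1.

## II. Model Formulation

Let $0=t_0<t_1<\dots<t_{m_0+1}=n$ and $N_j=t_j-t_{j-1}$. We observe $X_0=\epsilon_0$ and
$$X_t=B_jX_{t-1}+\epsilon_t,\qquad B_j=L_j+S_j,\qquad t_{j-1}<t\le t_j,\tag{2}$$
where the $\epsilon_t$ are independent $\mathcal N_p(0,\Sigma)$ vectors. The model of [5] is the case $L_1=\dots=L_{m_0+1}$.

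For a positive semidefinite matrix $W$, define
$$\omega_k(W)=\max\{x^\top Wx:\ \|x\|_2=1,\ x\text{ has at most }k\text{ nonzero entries}\}.$$
If $W$ is a projector, $\omega_k(W)$ is the largest share of energy that a vector in its range can place on $k$ coordinates.

Some restriction on this quantity is necessary. If the column space of $L$ contains a $d$-sparse vector $u$, then $(L,0)$ and $(L+ue_1^\top,-ue_1^\top)$ have the same sum and obey the same rank and degree bounds.

Computing $\omega_k$ involves a search over supports, so we relax it. Let $\mathcal F_k$ be the set of matrices $\Phi$ for which there are *symmetric* $p\times p$ matrices $\Phi^{ij}$, $0\le i,j\le p$, such that

1. the block matrix $[\Phi^{ij}]$ is positive semidefinite, $\Phi^{00}=\Phi$, and $\Phi^{0i}=\Phi^{ii}$ for all $i$;
2. $\operatorname{tr}\Phi=1$ and $\sum_{i=1}^p\Phi^{ii}\preceq k\Phi$;
3. the $i$-th diagonal entries of $\Phi^{ii}$ and $\Phi$ agree, for $1\le i\le p$.

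The block $\Phi^{ij}$ stands for $w_iw_jxx^\top$, where $w$ indicates the support of $x$ and $w_0=1$. Define
$$\theta_k(W)=\max_{\Phi\in\mathcal F_k}\langle W,\Phi\rangle .$$
This function is convex and is monotone in the semidefinite order.

**Proposition 1:** For $W\succeq0$, we have $\omega_k(W)\le\theta_k(W)\le k\|W\|_\infty$.

We make the following assumptions.

**H1** There are constants $M\ge1$, $\rho\in(0,1)$ and $0<\sigma_-\le\sigma_+$ such that $\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I$. The product of the transition matrices acting at any $h$ consecutive times has spectral norm at most $M\rho^h$. Moreover, $\log n\le p$.

**H2** For every $j$, $\operatorname{rank}(L_j)\le r$ with $r\ge1$, and $S_j\in\mathcal S(s,d)$. The projectors $P_j$ and $Q_j$ onto the column and row spaces of $L_j$ satisfy
$$\theta_{2d}(P_j)\le1/200,\qquad\omega_{2d}(Q_j)\le1/200 .$$

The stability condition in H1 holds if $\|B_j\|_2\le\rho$ for all $j$. By Proposition 1, the last part of H2 holds whenever $\mu rd\le p/400$. Our first main result shows that it typically holds in a much larger range.

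**Theorem 1:** Let $1\le r,k\le p$, and let $P$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^p$. With probability at least $1-Cp^{-5}$,
$$\theta_k(P)\le C\left(\frac rp+\sqrt{\frac kp}+\sqrt{\frac{kr\log p}{p^{3/2}}}\right),\tag{3}$$
$$\omega_k(P)\le C\,\frac{r+k\log(ep/k)}{p}.\tag{4}$$

We call $L$ *generic* if its column and row spaces lie in uniformly random $r$-dimensional subspaces. It may otherwise be chosen arbitrarily, with knowledge of these subspaces. By (3), a generic $L$ satisfies the conditions of H2 with probability at least $1-Cp^{-5}$ provided that
$$\max(r,d)\le cp\qquad\text{and}\qquad rd\le c\,p^{3/2}/\log p .\tag{5}$$
This event does not involve $S$. The sparse component may therefore be chosen by an adversary who knows $L$.

## III. The Change Point Detection Procedure and Its Properties

The procedure has three steps. Step 1 computes an unstructured estimate of the transition matrix on each time interval. Step 2 separates this estimate into two components. Step 3 compares the results on adjacent intervals. The inputs are the upper bounds $r,s,d$ and the constants in H1.

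### A. Step 1: Pilot Estimation

Least squares is biased in autoregressions. We instead use weights that depend only on the past, adapting the decorrelation idea of [23]. Set
$$\bar\gamma=\frac{\sigma_+^2M^2}{(1-\rho)^2},\qquad a=\frac{\sigma_-^2}{4\bar\gamma},\qquad b=\lceil C_1p\rceil,\qquad N_0=b\lceil a^{-1}\log n\rceil .$$
Given an interval $J$ of length $N\ge N_0$, take its first $K=\lfloor N/b\rfloor$ consecutive blocks $J_1,\dots,J_K$ of length $b$. Starting from $H_0=I$, define
$$\Gamma_k=\frac1{2\bar\gamma b}\sum_{t\in J_k}X_{t-1}X_{t-1}^\top,\qquad\eta_k=\min\Big\{1,\frac{2}{aK\|H_{k-1}\|_2}\Big\},\qquad H_k=(I-\eta_k\Gamma_k)H_{k-1}.$$
The pilot estimate is
$$Y_J=\sum_{k=1}^K\frac{\eta_k}{2\bar\gamma b}\sum_{t\in J_k}X_tX_{t-1}^\top H_{k-1}.\tag{6}$$

**Proposition 2:** Assume H1 and let $C_1$ be large enough. With probability at least $1-2/n$, the following holds for every $j$ and every interval $J\subseteq(t_{j-1},t_j]$ of length $N\ge N_0$:
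$$r\|Y_J-B_j\|_2^2+\|Y_J-B_j\|_{(2s)}^2\le C\,\frac{rp+s\log(ep^2/s)}{N}.$$

### B. Step 2: Separating the Components

Define the convex set
$$\mathcal C=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le r,\ \theta_{2d}(W)\le1/200\}.$$
Given a matrix $Y$, start from $S^{(0)}=0$ and iterate
$$\begin{aligned}
W^{(t)}&\in\arg\max_{W\in\mathcal C}\big\langle W,\,(Y-S^{(t)})(Y-S^{(t)})^\top\big\rangle,\\
L^{(t+1)}&=W^{(t)}(Y-S^{(t)}),\\
S^{(t+1)}&\in\arg\min_{S'\in\mathcal S(s,d)}\|Y-L^{(t+1)}-S'\|_F .
\end{aligned}\tag{7}$$

Without the constraint on $\theta_{2d}$, the first line is principal component analysis in the convex form used in [22], and (7) is an alternating scheme in the spirit of [12]. The constraint prevents the low rank estimate from absorbing sparse structure.

**Theorem 2:** Let $Y=L+S+Z$, where $(L,S)$ satisfies H2 and $Z$ is any matrix. Then, for all $t\ge1$,
$$\|L^{(t)}-L\|_F+\|S^{(t)}-S\|_F\le2^{2-t}\|L+S\|_F+21\sqrt r\,\|Z\|_2+5\|Z\|_{(2s)} .$$
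The same holds if $\theta_{2d}$ is replaced by $\omega_{2d}$ in both H2 and $\mathcal C$.

*Remark 1:* When $Z=0$, the iterates converge to $(L,S)$. Together with Theorem 1, this solves the robust PCA problem for generic $L$ and all $S$ of degree $d$ throughout the range (5). We call the version with $\omega_{2d}$ the *exhaustive* version. By (4), it succeeds for all $r,d\le cp$.

*Remark 2:* Each iteration of (7) takes polynomial time. The last line is a maximum weight bipartite subgraph problem with degree and cardinality constraints, hence a minimum cost flow problem.

The program defining $\theta_{2d}$ is bounded. It is strictly feasible once the identities (9) below are eliminated, as one sees by averaging the feasible points that come from supports of size one and two. The set $\mathcal C$ has nonempty interior. The ellipsoid method [28] therefore solves the first line to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Such an error adds $O(\sqrt\varepsilon)$ to the bound of Theorem 2, and we ignore it from now on.

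### C. Step 3: Detection and Estimation

For an interval $J$, let $\widehat\Theta_J=(\widehat L_J,\widehat S_J)$ be the result of $\lceil\log_2n\rceil$ iterations of (7) applied to $Y_J$. For pairs, write $\|(L,S)\|^2=\|L\|_F^2+\|S\|_F^2$. Put
$$R=C_2\{rp+s\log(ep^2/s)\}.$$

For $h\ge N_0$, flag the interval $(t-h,t+h]\subseteq(0,n]$ if
$$h\,\big\|\widehat\Theta_{(t,t+h]}-\widehat\Theta_{(t-h,t]}\big\|^2>4R .$$
Go through the flagged intervals from shortest to longest, as in [24], and keep each one that is disjoint from those already kept. The midpoints of the kept intervals are the estimates $\widehat t_1<\dots<\widehat t_{\widehat m}$. Removing the kept intervals from $(0,n]$ leaves $\widehat m+1$ intervals. Let $\widehat N_j$ be their lengths and $(\widehat L_j,\widehat S_j)$ the estimates computed on them.

Let $\kappa_j=\|(L_{j+1}-L_j,\,S_{j+1}-S_j)\|>0$ be the size of the $j$-th change, and set
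$$h_j=\max\{N_0,\ \lfloor16R/\kappa_j^2\rfloor+1\}.$$

**H3** We have $n\ge N_0$, and $\min(N_j,N_{j+1})\ge8h_j$ for $j=1,\dots,m_0$.

**Theorem 3:** Assume H1–H3 and let $C_1,C_2$ be large enough. With probability at least $1-2/n$, the following statements hold.

(a) $\widehat m=m_0$ and $|\widehat t_j-t_j|\le h_j$ for all $j$.

(b) For all $j$,
$$\|\widehat L_j-L_j\|_F^2+\|\widehat S_j-S_j\|_F^2\le\frac{2R}{N_j}.$$

(c) Declare that the low rank component changed at $\widehat t_j$ if
$$\|\widehat L_{j+1}-\widehat L_j\|_F>\sqrt{R/\widehat N_j}+\sqrt{R/\widehat N_{j+1}} .$$
No declaration is false. A declaration is made whenever $\min(N_j,N_{j+1})\|L_{j+1}-L_j\|_F^2>32R$. The same holds for the sparse component.

*Remark 3:* Part (b) retains only the first term of (1). Neither a bound on $\|L_j\|_\infty$ nor a comparison of the sizes of $L_j$ and $S_j$, such as the information ratio of [5], is required. We do not claim that the spacing and localization bounds are optimal.

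## IV. Limits of Polynomial-Time Separation

We now show that the exponent in (5) is the right one, assuming that a well-studied problem [19], [20] is hard.

Fix $\alpha,\beta\in(0,1)$. Let $r=\lceil p^\alpha\rceil$, $d=\lceil p^\beta\rceil$ and $\pi=d/(2p)$. Draw $x\in\mathbb R^{2p}$ with independent entries, each equal to zero with probability $1-\pi$ and distributed as $\mathcal N(0,1/\pi)$ otherwise. Independently, draw a $2p\times r$ standard Gaussian matrix $G$ and a uniformly random orthogonal matrix $O$ of size $r+1$. The *planted sparse vector problem* is to recover $x$ from
$$A=[\,x\ \ G\,]\,O .\tag{8}$$

**H4** (*Planted sparse vector conjecture.*) Suppose $\alpha+\beta>3/2$. For every randomized polynomial-time algorithm and all large $p$, the probability that the algorithm, given $A$, returns a unit vector $\widehat x$ with $|\langle\widehat x,x\rangle|\ge\|x\|_2/4$ is less than $1/4$.

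**Theorem 4:** Let $\alpha+\beta>3/2$ and assume H4. There is a random pair $(L,S)$ with the following properties.

(a) $L$ is generic of rank $r$, and $S$ is independent of $L$. With probability $1-o(1)$, we have $S\in\mathcal S(d^2,d)$ and $\|L+S\|_2\le0.55$.

(b) Any polynomial-time estimator $\widehat S$ that is given $B=L+S$ satisfies
$$\mathbb P\big(\|\widehat S-S\|_F\ge1/200\big)\ge1/2$$
for all large $p$. The same holds for estimators of $L$.

The conclusion also holds for estimators given polynomially many observations from the VAR model with transition matrix $B$ and $\Sigma=I$.

On the same instances, the exhaustive version of our procedure has squared error $O\{(rp+d^2\log p)/n\}$ once $n\ge N_0$. For generic $L$ and $r,d\le cp$, we thus obtain the following picture.

| Range | Separation for arbitrary supports |
|---|---|
| $\mu rd\lesssim p$ | Polynomial time [10]–[13] |
| $rd\lesssim p^{3/2}/\log p$ | Polynomial time (Theorems 1 and 2) |
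| $r=p^\alpha$, $d=p^\beta$, $\alpha+\beta>3/2$ | Possible, but not in polynomial time under H4 |

Assumption H4 is unproved. Mao and Wein [20] give low-degree evidence for this threshold when the nonzero entries of $x$ are $\pm\pi^{-1/2}$. Lattice basis reduction can exploit such discrete entries [21], which is why we use Gaussian ones. The calculation of [20] carries over to our distribution.

**Proposition 3:** Let $\alpha+\beta>3/2$. Let $\mathbb P$ be the law of (8), and let $\mathbb Q$ be the law of a standard Gaussian matrix of the same size. Uniformly over polynomials $f$ of degree at most $\ell=o(rd/p^{3/2})$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\,(\operatorname{Var}_{\mathbb Q}f)^{1/2}.$$

An algorithm that violates H4 would distinguish $\mathbb P$ from $\mathbb Q$ with constant advantage. Indeed, the projection of $\widehat x$ onto the column space of $A$ would have norm at least $1/4$ on some $2d$ coordinates. By (4), this has probability $o(1)$ under $\mathbb Q$.

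## V. Conclusion

For generic low rank components with $r,d\le cp$, the non-vanishing error term in earlier analyses is not a statistical necessity. It can be removed in polynomial time up to $rd\approx p^{3/2}$. Under the planted sparse vector conjecture, it cannot be removed in polynomial time for any larger exponent.

Our results are theoretical. The semidefinite program has a matrix variable with $p(p+1)$ rows, so it is not practical for large $p$. Finding a fast spectral method with the same range is a natural next problem. It also remains open to remove the logarithm in (5) and to treat segments shorter than $p$.

## Appendix

We use three standard results.

**(T1)** *Decoupling* [25]. Let $g_1,\dots,g_p$ be independent, and let $g_1',\dots,g_p'$ be an independent copy. For measurable functions $f_{ij}$ with values in a normed space and all $t>0$,
$$\mathbb P\Big(\Big\|\sum_{i\ne j}f_{ij}(g_i,g_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}f_{ij}(g_i,g_j')\Big\|\ge t\Big).$$

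**(T2)** *Matrix Chernoff bound* [26]. Let $W_i$ be independent positive semidefinite $m\times m$ matrices with $\|W_i\|_2\le K$. For $t\ge6\|\sum_i\mathbb EW_i\|_2$,
$$\mathbb P\Big(\Big\|\sum_iW_i\Big\|_2\ge t\Big)\le m2^{-t/K}.$$
We apply this to the truncations $W_i\mathbf 1\{\|W_i\|_2\le K\}$, whose means are no larger than those of the $W_i$.

**(T3)** *Gaussian matrices* [27]. With probability at least $1-2e^{-t^2/2}$, a $p\times r$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt r+t$. If $r\le p$, its least singular value is also at least $\sqrt p-\sqrt r-t$ on this event.

*Proof of Proposition 1:* Let $x$ be a unit vector supported on a set of size at most $k$ with indicator $w$, and put $w_0=1$. The blocks $\Phi^{ij}=w_iw_jxx^\top$ satisfy conditions 1–3. Hence $\omega_k\le\theta_k$.

Now take any $\Phi\in\mathcal F_k$. By condition 1, we can write $\Phi^{ij}=\Xi_i\Xi_j^\top$ for matrices $\Xi_0,\dots,\Xi_p$ with $p$ rows. By conditions 1 and 3,
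$$\|e_i^\top(\Xi_0-\Xi_i)\|_2^2=\Phi_{ii}-2(\Phi^{0i})_{ii}+(\Phi^{ii})_{ii}=0 .$$
Therefore
$$e_i^\top\Xi_0=e_i^\top\Xi_i,\qquad1\le i\le p.\tag{9}$$
Using (9) and the symmetry of $\Phi^{ij}$, we get
$$\Phi_{ij}=(\Phi^{ij})_{ij}=(\Phi^{ij})_{ji}=\langle e_j^\top\Xi_i,\ e_i^\top\Xi_j\rangle .$$
It follows that
$$\sum_{i,j}|\Phi_{ij}|\le\sum_{i,j}\|e_j^\top\Xi_i\|_2^2=\sum_{i=1}^p\operatorname{tr}\Phi^{ii}\le k .$$
This gives $\theta_k(W)\le k\|W\|_\infty$. ∎

Theorem 1 rests on two lemmas. For a $p\times r$ matrix $G$ with rows $g_i^\top$, put $D_i=g_ig_i^\top-I_r$. Let $\mathcal N$ be the $pr\times pr$ matrix whose $(i,j)$ block is $D_jD_i$ for $i\ne j$ and zero for $i=j$. The reversed order of the two factors is essential.

**Lemma 1:** For every $G$, with $\bar r=\max_i\|g_i\|_2^2$,
$$\theta_k(GG^\top)\le2k+\bar r+2\sqrt{k(1+\|\mathcal N\|_2)} .$$

*Proof:* Fix $\Phi\in\mathcal F_k$ and let $\Xi_i$ be as above. All sums below run over $1,\dots,p$. Define
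$$V_i=G^\top\Xi_i,\qquad q=\|V_0\|_F^2=\langle GG^\top,\Phi\rangle,\qquad T=\sum_i\|g_i^\top V_i\|_2^2 .$$
We may assume $q>0$. Condition 2 gives
$$\sum_i\|V_i\|_F^2\le kq.\tag{10}$$

By (9) and condition 1, $\Phi e_i=\Phi^{0i}e_i=\Phi^{ii}e_i$. Consequently
$$q=\sum_ig_i^\top G^\top\Phi e_i=\sum_i\langle g_i^\top V_i,\ e_i^\top\Xi_i\rangle\le\sqrt T,\tag{11}$$
where we used the Cauchy–Schwarz inequality and $\sum_i\|e_i^\top\Xi_i\|_2^2=\operatorname{tr}\Phi=1$.

Next, $V_iV_i^\top=V_iV_0^\top$ by condition 1. Hence
$$T-\sum_i\|V_i\|_F^2=\sum_i\operatorname{tr}(D_iV_iV_i^\top)=\Big\langle\sum_iD_iV_i,\ V_0\Big\rangle\le\sqrt q\,\Big\|\sum_iD_iV_i\Big\|_F.\tag{12}$$

Expand the square of the last norm. Since $D_i^2\preceq\bar r\,g_ig_i^\top+I$, the diagonal terms sum to at most $\bar rT+kq$. For the other terms, note that $V_jV_i^\top=G^\top\Phi^{ji}G$ is symmetric. Therefore
$$\langle D_iV_i,D_jV_j\rangle=\operatorname{tr}(D_iD_jV_jV_i^\top)=\operatorname{tr}(D_jD_iV_jV_i^\top)=\operatorname{tr}(V_i^\top D_jD_iV_j).$$
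By (10), the terms with $i\ne j$ sum to at most $\|\mathcal N\|_2\,kq$.

Put $\tau=T/q$. Dividing (12) by $q$ gives
$$\tau\le k+\sqrt{\bar r\tau}+\sqrt{k(1+\|\mathcal N\|_2)} .$$
The lemma follows from $\sqrt{\bar r\tau}\le(\bar r+\tau)/2$ and from $q\le\tau$, which is (11). ∎

**Lemma 2:** If $G$ is standard Gaussian and $r\le p$, then with probability at least $1-Cp^{-5}$,
$$\|\mathcal N\|_2\le C(p+r\sqrt p\log p).$$

*Proof:* Let $G'$ be an independent copy of $G$, with corresponding $g_j'$ and $D_j'$. Let $\mathcal R$ have $(i,j)$ block $D_j'D_i$ for all $i,j$, and let $\mathcal R_i$ be its $i$-th block row. Deleting the diagonal blocks of $\mathcal R$ at most doubles its norm. By (T1), it thus suffices to bound $\|\mathcal R\|_2$.

Put $r_*=r+\log p$. With probability at least $1-Cp^{-5}$, for all $i$ and $j$,
$$\|g_i\|_2^2,\ \|g_j'\|_2^2\le Cr_*,\qquad\langle g_i,g_j'\rangle^2\le Cr_*\log p,\qquad\|G'\|_2^2\le9p.\tag{13}$$

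*Norms of the block rows.* We have
$$\mathcal R_i\mathcal R_i^\top=\sum_jD_j'D_i^2D_j'\preceq\|g_i\|_2^2\sum_j(D_j'g_i)(D_j'g_i)^\top+\sum_jD_j'^{\,2}.$$
Since $D_j'g_i=\langle g_j',g_i\rangle g_j'-g_i$, the first sum is bounded in the semidefinite order by
$$2\max_j\langle g_j',g_i\rangle^2\,G'^\top G'+2p\,g_ig_i^\top .$$
The second is bounded by $\max_j\|g_j'\|_2^2\,G'^\top G'+pI$. On the event (13), therefore,
$$\max_i\|\mathcal R_i\|_2^2\le Cp\,r_*^2\log p.\tag{14}$$

*Second moments.* For any $r\times r$ matrix $U$, we have $\mathbb E\langle D_i,U\rangle^2\le2\|U\|_F^2$. Let $\Lambda$ be the norm of the Gram matrix $[\langle D_j',D_l'\rangle]_{j,l}$. It equals the norm of $\sum_j\operatorname{vec}(D_j')\operatorname{vec}(D_j')^\top$. This sum has mean at most $2pI$, and its terms have norm at most $Cr_*^2$ on (13). By (T2), with probability at least $1-Cp^{-5}$,
$$\Lambda\le C(p+r_*^2\log p).\tag{15}$$

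Take $y=(y_1,\dots,y_p)$ with $y_j\in\mathbb R^r$. The $m$-th coordinate of $\mathcal R_iy$ is $\langle D_i,U_m\rangle$, where $U_m=\sum_jD_j'e_my_j^\top$. Hence
$$\mathbb E\big[\|\mathcal R_iy\|_2^2\mid G'\big]\le2\sum_m\|U_m\|_F^2=2\sum_{j,l}\langle y_j,y_l\rangle\langle D_j',D_l'\rangle\le2\Lambda\|y\|_2^2.\tag{16}$$

*Conclusion.* Given $G'$, the matrices $\mathcal R_i^\top\mathcal R_i$ are independent and have dimension at most $p^2$. Their sum is $\mathcal R^\top\mathcal R$. Apply (T2) conditionally, with truncation at the level (14) and the mean bound (16). With (15), this gives
$$\|\mathcal R\|_2^2\le C(p\Lambda+p\,r_*^2\log^2p)\le C(p^2+p\,r_*^2\log^2p)$$
with probability at least $1-Cp^{-5}$. Since $\sqrt p\log^2p\le Cp$, we may replace $r_*$ by $r$. ∎

*Proof of Theorem 1:* Both quantities are at most one, so we may assume $r\le p/16$. Write $P=G(G^\top G)^{-1}G^\top$ with $G$ standard Gaussian. By (T3), $P\preceq(4/p)GG^\top$ with probability at least $1-2e^{-p/32}$. Also, $\bar r\le C(r+\log p)$ with probability at least $1-p^{-5}$. Lemmas 1 and 2 now give (3), because $k/p$ and $(\log p)/p$ are both at most $\sqrt{k/p}$.

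For (4), note that $\omega_k(GG^\top)$ is the largest squared norm of a $k\times r$ submatrix of $G$. Apply (T3) with $t^2=12k\log(ep/k)$ and take a union bound over at most $(ep/k)^k$ submatrices. ∎

*Proof of Theorem 2:* Let $P,Q$ be the projectors in H2. Put
$$\delta=200^{-1/2},\qquad\nu=\sqrt r\,\|Z\|_2,\qquad\zeta=\|Z\|_{(2s)},\qquad\Delta_t=\|S^{(t)}-S\|_F .$$
Fix $t$. Write $W=W^{(t)}$, $E=S-S^{(t)}$ and $F=E+Z$, so that $Y-S^{(t)}=L+F$.

Every row and column of $E$ has at most $2d$ nonzero entries. Apply $\omega_{2d}(W)\le\delta^2$ to the columns of $E$ and $\omega_{2d}(Q)\le\delta^2$ to its rows. Since $\operatorname{tr}W\le r$ and $\operatorname{tr}Q\le r$, we obtain
$$\|W^{1/2}F\|_F\le u,\qquad\|FQ\|_F\le u,\qquad\text{where }u=\delta\Delta_t+\nu.\tag{17}$$

*The low rank update.* Since $P\in\mathcal C$, the optimality of $W$ gives
$$\|(I-W)^{1/2}(L+F)\|_F^2\le\|(I-P)(L+F)\|_F^2\le\|F\|_F^2 .$$
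Put $v=\|(I-W)^{1/2}L\|_F$ and expand the left side. Using $L=LQ$ and (17), we find
$$v^2\le-2\langle(I-W)L,\ FQ\rangle+\|W^{1/2}F\|_F^2\le2uv+u^2 .$$
Thus $v\le(1+\sqrt2)u$. Because $L^{(t+1)}-L=WF-(I-W)L$ and $0\preceq W\preceq I$,
$$\|L^{(t+1)}-L\|_F\le u+v\le3.5\,(\delta\Delta_t+\nu).\tag{18}$$

*The sparse update.* The matrix $S^{(t+1)}$ is at least as close to $Y-L^{(t+1)}$ as $S$ is. Hence
$$\Delta_{t+1}^2\le2\langle S^{(t+1)}-S,\ L-L^{(t+1)}+Z\rangle .$$
The difference $S^{(t+1)}-S$ has at most $2s$ nonzero entries. By (18) and $7\delta<1/2$,
$$\Delta_{t+1}\le2\|L^{(t+1)}-L\|_F+2\zeta\le\Delta_t/2+7\nu+2\zeta .$$

Iterating gives $\Delta_t\le2^{-t}\|S\|_F+14\nu+4\zeta$. Then (18) gives, for $t\ge1$,
$$\|L^{(t)}-L\|_F\le2^{-t-1}\|S\|_F+7\nu+\zeta .$$
Finally,
$$\|L+S\|_F^2\ge\|(I-P)S\|_F^2\ge(1-\delta^2)\|S\|_F^2,$$
so $\|S\|_F\le2\|L+S\|_F$. Adding the two error bounds proves the claim.

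We used $\theta_{2d}$ only through $P\in\mathcal C$ and $\omega_{2d}(W)\le\delta^2$. The proof therefore covers the exhaustive version too. ∎

*Proof of Proposition 2:* By H1, the linear map from the stacked innovations to the stacked observations has norm at most $M/(1-\rho)$. The stacked observations thus have covariance at most $\bar\gamma I$. Also, $\operatorname{Cov}(X_t)\succeq\sigma_-^2I$ for every $t$.

For a unit vector $v$ and a block of $b$ consecutive times, the Hanson–Wright inequality [27] shows that $b^{-1}\sum_t(v^\top X_{t-1})^2$ is within $\sigma_-^2/4$ of its mean with probability at least $1-2e^{-cb}$. Take a union bound over a $1/4$-net of size $9^p$ and over at most $n$ blocks. Since $\log n\le p$, for large $C_1$ the event
$$\mathcal E=\{aI\preceq\Gamma_k\preceq I\text{ for all possible blocks}\}$$
has probability at least $1-1/n$.

Fix $J\subseteq(t_{j-1},t_j]$. For $t\in J_k$, put $w_t=\eta_kH_{k-1}^\top X_{t-1}/(2\bar\gamma b)$. This vector is determined by the observations before time $t$. Since $\eta_k\Gamma_kH_{k-1}=H_{k-1}-H_k$, substituting (2) in (6) gives
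$$Y_J-B_j=-B_jH_K+Z_0,\qquad Z_0=\sum_t\epsilon_tw_t^\top .$$

*The bias.* On $\mathcal E$, we have $\|H_k\|_2\le(1-a\eta_k)\|H_{k-1}\|_2$. A step with $\eta_k<1$ lowers the norm by at least $2/K$, so there are at most $K/2$ such steps. Each other step multiplies the norm by at most $1-a$. Therefore
$$\|B_jH_K\|_2\le Me^{-aK/2}\le M/\sqrt n .$$
This also gives $\|B_jH_K\|_{(2s)}\le M\sqrt{2s/n}$.

*The martingale.* On $\mathcal E$, using $\eta_k\|H_{k-1}\|_2\le2/(aK)$,
$$\sum_tw_tw_t^\top=\sum_k\frac{\eta_k^2}{2\bar\gamma b}H_{k-1}^\top\Gamma_kH_{k-1}\preceq\frac{2}{\bar\gamma a^2bK}\,I\preceq\frac CNI .$$
Fix a matrix $U$ with $\|U\|_F=1$. Then $\langle U,Z_0\rangle=\sum_t\epsilon_t^\top Uw_t$ is a sum of conditionally Gaussian martingale differences. On $\mathcal E$, their conditional variances sum to at most $C/N$. The exponential supermartingale bound gives
$$\mathbb P(\{\langle U,Z_0\rangle>z\}\cap\mathcal E)\le e^{-cNz^2}.$$

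Apply this to matrices $U=uv^\top$, with $u,v$ in a $1/4$-net of the sphere. Apply it also to a $1/2$-net of the unit matrices on each support of size $\min(2s,p^2)$. A further union bound over at most $n^2$ intervals shows that, on $\mathcal E$ and outside an event of probability $1/n$,
$$\|Z_0\|_2^2\le\frac{Cp}{N},\qquad\|Z_0\|_{(2s)}^2\le C\,\frac{s\log(ep^2/s)+\log n}{N}.$$
Since $\log n\le rp$, the proposition follows. ∎

*Proof of Theorem 3:* Work on the event of Proposition 2. Since $\|B_j\|_F\le M\sqrt p$, Theorem 2 shows that for large $C_2$,
$$\|\widehat\Theta_J-(L_j,S_j)\|^2\le R/|J|\quad\text{for all }J\subseteq(t_{j-1},t_j]\text{ with }|J|\ge N_0.\tag{19}$$

Say that an interval *straddles* $t_j$ if it contains both $t_j$ and $t_j+1$. By (19) and the triangle inequality, every flagged interval straddles a change point.

The interval $(t_j-h_j,t_j+h_j]$ is flagged, because $\sqrt{h_j}\,\kappa_j-2\sqrt R>2\sqrt R$. It therefore meets a kept interval of half-length at most $h_j$, possibly itself. That interval lies in $(t_j-3h_j,t_j+3h_j]$, so by H3 it straddles $t_j$ and no other change point. Disjoint intervals cannot straddle the same point. The kept intervals thus correspond one-to-one to the change points, which proves (a).

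With $h_0=h_{m_0+1}=0$, the $j$-th remaining interval lies in the $j$-th segment and has length
$$\widehat N_j\ge N_j-2h_{j-1}-2h_j\ge N_j/2 .$$
By H3, this length is at least $N_0$. Now (19) gives (b).

For (c), the statistic differs from $\|L_{j+1}-L_j\|_F$ by at most the threshold, by (19). The threshold is at most $2\sqrt{2R/\min(N_j,N_{j+1})}$. Both claims follow, and the argument for $S$ is identical. ∎

*Proof of Theorem 4:* Split $A$, $x$ and $G$ in (8) into their first and last $p$ rows, indexed by 1 and 2. Since $OO^\top=I$, we can compute from $A$ the matrix
$$B=\frac{A_1A_2^\top}{20p}=L+S,\qquad L=\frac{G_1G_2^\top}{20p},\qquad S=\frac{x_1x_2^\top}{20p}.$$
The column and row spaces of $L$ are uniformly random, and $S$ is independent of $L$.

By Chebyshev's inequality and (T3), the following hold with probability $1-o(1)$ for $i=1,2$: the vector $x_i$ has at most $d$ nonzero entries, $p/2\le\|x_i\|_2^2\le2p$, and $\|G_i\|_2\le3\sqrt p$. This proves (a). On the same event, the only nonzero singular value $\sigma$ of $S$ is at least $1/40$.

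Suppose in addition that $\|\widehat S-S\|_F<1/200$. Let $\widehat u$ be a leading left singular vector of $\widehat S$, and put $u=x_1/\|x_1\|_2$. Then
$$\sigma-\frac1{200}\le\|\widehat S^\top\widehat u\|_2\le\sigma|\langle u,\widehat u\rangle|+\frac1{200},$$
so $|\langle u,\widehat u\rangle|\ge3/5$. The unit vector $\widehat x=(\widehat u,0)$ then satisfies
$$|\langle\widehat x,x\rangle|\ge\frac35\|x_1\|_2\ge\frac{3}{5\sqrt5}\|x\|_2>\frac14\|x\|_2 .$$
By H4, the event $\|\widehat S-S\|_F<1/200$ has probability at most $1/4+o(1)$.

An estimator $\widehat L$ yields $\widehat S=B-\widehat L$ with the same error. Finally, polynomially many VAR observations can be simulated from $B$ in polynomial time. ∎

*Proof of Proposition 3:* Let $u$ be the first row of $O$, which is uniform on the unit sphere of $\mathbb R^{r+1}$. Given $u$, the rows $a_i$ of $A$ are independent. Each has component $x_i$ along $u$ and is standard Gaussian orthogonally to $u$.

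Let $\psi_m$ be the orthonormal Hermite polynomials, and put $c_m=\mathbb E\psi_m(x_i)$. For $f$ of degree at most $\ell$, we have $\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}(f\Psi)$, where
$$\Psi=\mathbb E_u\sum_{m_1+\dots+m_{2p}\le\ell}\ \prod_ic_{m_i}\psi_{m_i}(\langle u,a_i\rangle).$$
Note that $\mathbb E_{\mathbb Q}\Psi=1$. By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E_{\mathbb Q}\Psi^2\to1$. With $u'$ an independent copy of $u$, Hermite orthogonality gives
$$\mathbb E_{\mathbb Q}\Psi^2=\sum_{m_1+\dots+m_{2p}\le\ell}\mathbb E\langle u,u'\rangle^{m_1+\dots+m_{2p}}\prod_ic_{m_i}^2 .$$

The coefficients $c_m$ vanish for odd $m$. Let $\xi\in\{0,1/\pi\}$ be the conditional variance of $x_i$. Then
$$c_{2m}=\frac{(2m-1)!!}{\sqrt{(2m)!}}\ \mathbb E(\xi-1)^m .$$
Hence $c_2=0$, and $c_{2m}^2\le\pi^{2-2m}$ for $m\ge2$. Also, $\mathbb E\langle u,u'\rangle^{2m}\le(\ell/r)^m$ for $2m\le\ell$.

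Put $q=\ell/(r\pi^2)$. Since $\beta>1/2$, we have $q\to0$. For large $p$, therefore,
$$\mathbb E_{\mathbb Q}\Psi^2\le\Big(1+\pi^2\sum_{m\ge2}q^m\Big)^{2p}\le\exp(4p\pi^2q^2)=\exp\Big(\frac{16\,\ell^2p^3}{r^2d^2}\Big)\to1 .\qquad∎$$
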